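# Sparse Bayesian Networks That Leave No Unexpected Pattern in the Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pattern is *unexpected* if its frequency in a database differs from its probability under a Bayesian network. A user who is shown such patterns revises the network until none is left. We determine how complex the network has to become. For a large number $m$ of binary attributes, patterns of length at most $k$, and a fixed small tolerance, in-degree $\Theta\big(\frac{k}{\log k}\log\log m\big)$ is sufficient for every database and necessary for some. The same formula gives the required treewidth. For fixed $k$, a total of $O(m)$ table entries always suffices, but constant in-degree is possible only with $m^{\Omega(1)}$ hidden variables. If the tables are fitted to the database by maximum likelihood and $k$ is a large enough constant, the required in-degree rises to $\Theta(\min\{m,\log N\})$ for $N$ records.

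**Categories and Subject Descriptors:** H.2.8 [Database Management]: Data Mining

**General Terms:** Algorithms, Theory

**Keywords:** Bayesian Networks, Unexpected Patterns, Sampling, Lower Bounds

## 1. INTRODUCTION

Knowledge discovery should tell users something they do not yet know. Jaroszewicz and Simovici [12] represent what is known by a Bayesian network and search for attribute sets on which network and data disagree. Jaroszewicz and Scheffer [11] show that sampling finds the approximately strongest disagreements, even when exact inference is out of reach.

The search is one half of a loop. The user inspects a discrepancy, changes the graph, estimates the tables again, and repeats the search. The loop ends when the network *explains* the database, that is, when no pattern is unexpected any more. This is useful only if the network is still sparse at that point. Whether such a network exists is a question that the guarantees for the search leave open. The same question arises when Bayesian networks are used for selectivity estimation [9] or synthetic data [20], where they are judged by their low-order marginals.

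We answer it without any assumption on the data. The in-degree that is needed grows with the number $m$ of attributes, at the rate $\log\log m$, and we find its dependence on the pattern length up to a constant factor. The upper bound comes from a short sampling algorithm. The lower bound is the main contribution. It holds for every graph and every choice of tables, even for patterns of two attributes. We also show that the customary way of estimating tables can be far worse. There are databases on which the loop cannot end before some table has $2^{\Omega(m)}$ entries, although a network with $O(m)$ entries explains them.

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 contains the algorithm and the main theorem. Section 5 treats hidden variables, fitted tables, and patterns of unbounded length. We conclude in Section 6; all proofs are in the Appendix.

## 2. RELATED WORK

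Most theory of Bayesian networks concerns the whole joint distribution. Finding a small network that represents it is NP-hard, even if one is promised to exist [8, 3]. Greiner et al. [10] propose to judge a network by its answers to queries, and observe that maximum likelihood can then be a poor choice on a wrong graph. Bresler and Karzand [6] and Boix-Adserà et al. [5] learn tree models that are accurate on small attribute sets, assuming that the data follow, or nearly follow, a tree model. Bun et al. [7] study how to test a given model against a class of patterns. These works do not bound the complexity of the best network for arbitrary data.

Two general facts are known. First, $O(k\varepsilon^{-2}\log m)$ random records preserve all frequencies of patterns of length $k$ [18], and such a sample is essentially optimal when size is measured in bits [13]. It is a mixture model with one hidden variable and order $m\log m$ parameters. Our upper bounds start from this sample. Second, conditioning on constantly many attributes makes *most* small attribute sets nearly independent [15, 16]. This gives constant in-degree for the average pattern, whereas a discovery algorithm returns the worst one. To our knowledge, it was not known whether constant in-degree also suffices for the worst pattern.

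We borrow several techniques. Sharing short column patterns goes back to Lupanov [14]. Our decoding step adapts the linearity test [4, 1] and the long code test [2]. Ullman and Vadhan [19] use local tests in a related way, to force synthetic records close to real ones; their conclusion is computational and rests on cryptography. Our database for fitted tables is a parity-check code that resists the approximate triangulation studied by Richardson and Urbanke [17].

## 3. PROBLEM SETTING

A database $D$ is a finite list of records over $m$ binary attributes. For an attribute set $I$ and values $\mathbf i$, let $P^D_I(\mathbf i)$ be the fraction of records with $I=\mathbf i$. Let $P^{BN}_I(\mathbf i)$ be the probability of the same event under a Bayesian network $BN$. The nodes of a network are exactly the attributes unless hidden variables are mentioned. Hidden variables are binary.

The *in-degree* of a network is the largest number of parents of a node. Its *treewidth* is that of its moral graph, and is at least its in-degree. The *family* of a node consists of the node and its parents.

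**Definition 1** ([12, 11]). *The interestingness of an attribute set $I$ is*
$$\mathcal I(I)=\max_{\mathbf i}\big|P^D_I(\mathbf i)-P^{BN}_I(\mathbf i)\big|. \tag{1}$$

As in the experiments of [11], we bound the size of the attribute sets. Proposition 1 will show that some such bound is needed.

**Definition 2.** *A network $(k,\varepsilon)$-explains $D$ if $\mathcal I(I)\le\varepsilon$ whenever $|I|\le k$. We write $d(m,k,\varepsilon)$ for the least $d$ such that every database over $m$ attributes is $(k,\varepsilon)$-explained by a network of in-degree at most $d$.*

Definition 2 allows arbitrary tables. In practice, the user usually chooses only the graph.

**Definition 3.** *A network is* fitted *to $D$ if its tables equal the conditional frequencies in $D$ for all parent values that occur in $D$.*

## 4. EXPLAINING A DATABASE BY A SPARSE NETWORK

Table 1 shows the algorithm SparseBN. It draws a small sample and perturbs it slightly, so that a few attributes $W$ form a key. Every other attribute is then a function of $W$. Step 5 shrinks most of the tables. On a block of $\frac12\log_2 m$ records there are only $\sqrt m$ possible columns, so almost every attribute can copy another one.

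**Table 1: SparseBN**

**Input:** access to random records of $D$; parameters $k$, $\varepsilon$, $\delta$.

1. **Let** $n=\lceil 2\varepsilon^{-2}\ln(4(2m)^k/\delta)\rceil$, $q=\lceil 2k/\varepsilon\rceil$, and $b=\lfloor\frac12\log_2 m\rfloor$. **Let** $j\ge3$ be minimal with $q^j\ge 2n^2/\delta$.
2. **Choose** any disjoint sets $W_1,\dots,W_j$ of $q$ attributes each, and **let** $W$ be their union.
3. **Draw** $n$ independent records. In each record and each $W_i$, flip one uniformly random attribute.
4. **Build** a network for the uniform distribution on these records. It is complete on $W$, and every other attribute is a function of its parents $W$.
5. **Compress** the network:
   - (a) Group the records by their values on $W_1\cup W_2\cup W_3$. Merge two groups as long as the result has at most $b$ records. Call the final groups *blocks*.
   - (b) For each block and each column pattern that occurs on it outside $W$, pick one attribute outside $W$ with that pattern as its *representative*. Representatives keep their tables.
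   - (c) Give each remaining attribute outside $W$ the parents $W_1\cup W_2\cup W_3$ and its representatives, one per block. It copies the representative of the block that $W_1\cup W_2\cup W_3$ indicates.

The network needs no knowledge of the dependencies in the data. One might expect a well-chosen graph to do much better. Our main theorem shows that in the worst case it cannot.

**Theorem 1.** *There are absolute constants $c,\varepsilon_0>0$ such that for all $k\ge2$, all $0<\varepsilon\le\varepsilon_0$, and all $m\ge m_0(k,\varepsilon)$,*
$$c\,\frac{k/\sqrt\varepsilon}{\ln(k/\varepsilon)}\,\ln\ln m\;\le\; d(m,k,\varepsilon)\;\le\; 9\,\frac{k/\varepsilon}{\ln(k/\varepsilon)}\,\ln\ln m. \tag{2}$$
*The same bounds hold for treewidth. For fixed $k,\varepsilon,\delta$ and large $m$, SparseBN attains the upper bound on the in-degree with probability at least $1-\delta$. Its network then has $O(m)$ table entries, and all but $O(\sqrt m)$ nodes have $O(k/\varepsilon^2)$ parents.*

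For fixed $\varepsilon$, the two sides of (2) agree up to a factor that depends on neither $k$ nor $m$.

The algorithm needs only independent records, so it can also be run on samples from a given Bayesian network. After step 4, it has replaced that network by one of treewidth $O(\log\log m)$ with the same expectations on all short patterns, up to $\varepsilon$. Exact inference in the replacement takes time $m\,(\log m)^{O(1)}$, however hard it was in the original.

The lower bound uses a random sparse table with $\Theta(\log m)$ rows. This number is small enough that the columns test one another: a model without unexpected patterns has to reproduce actual rows, even on attributes of its own choosing. It is also large enough that no choice of columns is much easier to describe than random columns. But the first attributes in a topological order are generated by their own tables alone, so those tables must be large.

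## 5. HIDDEN VARIABLES, FITTED TABLES, AND LONG PATTERNS

A user who cannot explain a pattern by an edge may add a hidden variable. We determine how much this helps.

**Theorem 2.** *Fix $k\ge2$ and $\varepsilon\le\varepsilon_0$, and let $2\le h\le m$. With at most $h$ hidden variables, the least in-degree that suffices to $(k,\varepsilon)$-explain every database is*
$$\Theta\left(\min\left\{\log\log m,\ \frac{\log m}{\log h}\right\}\right).$$

For fitted tables, the size of the database replaces the size of the sample.

**Theorem 3.** *(a) Every database with $N$ records is $(k,\varepsilon)$-explained by a fitted network of in-degree at most $(2k/\varepsilon)\ln N$.*

*(b) There are absolute constants $k_0,\varepsilon_1,c_1>0$ such that, for all large $m$ and $N$, some database with $m$ attributes and at most $N$ records is not $(k_0,\varepsilon_1)$-explained by any fitted network of in-degree at most $c_1\min\{m,\log N\}$.*

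Part (b) holds for every graph, so no expert and no structure learning algorithm can avoid it. With fitted tables, more data can force a larger network, up to $2^{\Omega(m)}$ entries.

Finally, the bound on the pattern length cannot be dropped.

**Proposition 1.** *For even $m$, $d(m,m,1/1000)\ge m/5$.*

## 6. CONCLUSION

We asked how complex a Bayesian network must be before nothing in a database is unexpected. For fixed pattern length and tolerance, there are three conclusions. (1) Linear size and in-degree $O(\log\log m)$ always suffice. (2) That in-degree is necessary, and a constant requires polynomially many hidden variables. (3) Maximum likelihood tables can require linear in-degree.

The results are asymptotic, and the constants in the lower bounds are very small. The networks of SparseBN store a sample and have no causal meaning, so the absence of unexpected patterns does not by itself validate a sparse model. We leave open the exponent of $\varepsilon$ in (2), and whether $k_0=2$ is possible in Theorem 3.

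## APPENDIX

## A. PROOF OF THEOREM 1

Section A.1 proves the upper bound. Sections A.2 to A.4 prove the lower bound. Throughout, $k$ and $\varepsilon$ are fixed and $m$ is large.

### A.1 SparseBN Explains Every Database

A set of at most $k$ attributes contains a flipped attribute with probability at most $k/q\le\varepsilon/2$. There are at most $(2m)^k$ nonempty patterns of length at most $k$. By Hoeffding's inequality, with probability at least $1-\delta/2$ all their sample frequencies are within $\varepsilon/2$ of their means. They are then within $\varepsilon$ of their frequencies in $D$.

Given a record, the $q^j$ choices of flips lead to different values on $W$. Hence two perturbed records agree on $W$ with probability at most $q^{-j}$, and $W$ is a key with probability at least $1-\delta/4$. Step 4 is then well defined. Its network has in-degree and treewidth $jq$. We have $q\le3k/\varepsilon$ and, for large $m$, $j\le3\ln\ln m/\ln(k/\varepsilon)$. This gives the upper bound in (2).

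Step 5a starts with at most $2^{3q}$ groups. Each has a binomially distributed size of mean at most $n/q^3\le0.1\ln m$. By Chebyshev's inequality, all sizes are at most $b$ with probability at least $1-\delta/4$. After merging, at most one block has $b/2$ or fewer records. So there are at most $2n/b+1=O(k/\varepsilon^2)$ blocks, each with at most $2^b\le\sqrt m$ representatives.

An attribute agrees with its representative on every record of the block, so step 5 does not change the distribution. The attributes in $W$ and the representatives have tables of size at most $2^{jq+1}=(\log m)^{O(1)}$. All others have $O(k/\varepsilon^2)$ parents. The total size is $O(m)$. ∎

### A.2 A Random Database

Table 2 lists the parameters. In Sections A.2 to A.4, $O(\cdot)$ hides absolute constants that do not depend on $\eta$. We choose $\eta$ small in terms of these constants. We then choose $\varepsilon_0$ so small that $gp\le2\sqrt{\varepsilon/\eta}$ is below any absolute constant we need.

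**Table 2: Notation for the lower bound**

| Symbol | Definition |
|---|---|
| $\theta,\ \Lambda,\ \lambda$ | $\theta=1/100$, $\ \Lambda=4e^{25}$, $\ \lambda=1/(8\Lambda)$ |
| $\kappa$ | the constant with $(e\kappa/\theta)^\theta=e^{-8/\lambda}$ |
| $\eta$ | a small absolute constant |
| $g,\ p$ | $g=\lfloor k/2\rfloor$, $\ 1/p=\lfloor g\sqrt{\eta/\varepsilon}\rfloor$ |
| $\ell,\ L$ | $\ell=\lfloor\frac14\ln m\rfloor$, $\ L=\ell/p$ |

The database has $L$ rows. Its $m$ columns are independent, and each has its ones in a uniformly random set of $\ell$ rows. We identify a column with this set.

A *clause* is the disjunction of at most $g$ attributes. A *form* is a constant of size $O(1)$ plus a real combination of clauses whose coefficients have absolute sum $O(1/(gp))$.

For clauses $o,o'$ with negations $\bar o,\bar o'$, we have $oo'=1-\bar o-\bar o'+\bar o\bar o'$. The last three terms are patterns of length at most $k$. Also $\varepsilon/(gp)^2\le\eta$. So every network that $(k,\varepsilon)$-explains $D$ satisfies
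$$\big|E_{BN}[ff']-E_D[ff']\big|=O(\eta)\quad\text{for all forms }f,f'. \tag{3}$$

**Lemma 1.** *(a) With probability $1-o(1)$, for every $U\subseteq[L]$ with $|U|\ge L/20$ there is a nonnegative form $y_U$ that is $0$ on the rows outside $U$ and $1+o(1)$ on the rows in $U$, uniformly in $U$.*

*(b) Suppose a property of $L\times t$ tables has probability $\beta$ when the entries are independent Bernoulli$(p)$ variables. Then some ordered $t$-tuple of distinct attributes of $D$ has the property with probability at most $e^{5\ell t}\beta$.*

**Proof.** (a) A column lies in $U$ with probability at least $40^{-\ell}\ge e^{-3.7\ell}$. So for $i\in U$, the expected number of columns that lie in $U$ and contain $i$ is at least $pe^{0.3\ell}$. By the Chernoff bound and a union bound, all these counts, and the numbers of columns in each $U$, are within a factor $1\pm1/L$ of their means with probability $1-o(1)$.

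Draw $g$ columns independently from those in $U$, and take their disjunction. Let $y_U(x)$ be the probability that this clause is true on $x$, divided by $1-(1-\ell/|U|)^g$. The divisor is at least $gp/2$, so $y_U$ is a form. It has the stated values on the rows.

(b) A Bernoulli column has exactly $\ell$ ones with probability at least $1/(L+1)$. There are at most $m^t$ tuples, and $m(L+1)\le e^{5\ell}$. ∎

### A.3 An Explaining Network Reproduces the Rows

Fix a database as in Lemma 1(a) and a network that explains it, possibly with hidden variables. Probabilities and expectations refer to a record $x$ drawn from the network. Call $U\subseteq[L]$ *balanced* if $|U|/L\in[\frac15,\frac45]$, and *medium* if $|U|/L\in[\frac1{20},\frac{19}{20}]$.

We use the linearity test in the following form [1]. If a function $b:2^{[L]}\to\{0,1\}$ violates $b_U\oplus b_V=b_{U\triangle V}$ for a fraction $\alpha$ of all pairs, then it differs from some parity $\chi_S(U)=|S\cap U|\bmod2$ on at most a fraction $\alpha$ of all sets.

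**Lemma 2.** *There is a function $R=R(x)\in[L]$ with the following properties.*

*(a) For balanced $U$, $E\big(y_U-\mathbf 1[R\in U]\big)^2=O(\eta)$.*

*(b) For each $\phi:[L]\to\{-1,0,1\}$ there is a form $z_\phi$ that equals $\phi(i)+o(1)$ on each row $i$ and has $E(z_\phi-\phi(R))^2=O(\eta)$.*

*(c) For all $U$, $\Pr[R\in U]=|U|/L+O(\sqrt\eta)$.*

**Proof.** Let $U$ be medium. On the rows, $1-y_U-y_{U^c}$ is $o(1)$ and $y_Uy_{U^c}$ is zero. By (3) and nonnegativity, both $1-y_U-y_{U^c}$ and $\min\{y_U,y_{U^c}\}$ have mean square $O(\eta)$. Hence the bit $b_U=\mathbf 1[y_U\ge y_{U^c}]$ satisfies
$$E(y_U-b_U)^2=O(\eta). \tag{4}$$
Put $b_U=0$ for all other sets.

Suppose $U$, $V$, $U\triangle V$ and $U\cap V$ are medium. The form $y_U+y_V-y_{U\triangle V}-2y_{U\cap V}$ is $o(1)$ on the rows. By (3) and (4), the integer $b_U+b_V-b_{U\triangle V}-2b_{U\cap V}$ has mean square $O(\eta)$. So with probability $1-O(\eta)$ it is zero, which means
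$$b_{U\triangle V}=b_U\oplus b_V\quad\text{and}\quad b_{U\cap V}=b_Ub_V. \tag{5}$$
For balanced $U$ and uniform $V$, the four sets are medium with probability $1-o(1)$. A uniform $U$ is balanced with probability $1-o(1)$.

Let $\chi_S$, with $S=S(x)$, be a parity nearest to $b$. By the linearity test, their expected distance is $O(\eta)$. For fixed balanced $U$ and uniform $V$, both $V$ and $U\triangle V$ are uniform. So with probability $1-O(\eta)$,
$$b_U=b_V\oplus b_{U\triangle V}=\chi_S(U). \tag{6}$$

For uniform $U$ and $V$, the sets $U$, $V$ and $U\cap V$ are balanced with probability $1-o(1)$. By (5) and (6), $\chi_S(U\cap V)=\chi_S(U)\chi_S(V)$ with probability $1-O(\eta)$. If $|S|\ge2$, the difference of the two sides is a nonzero bilinear form over $\mathbb F_2$, which is nonzero on at least a quarter of all pairs. Thus $\Pr[|S|\ge2]=O(\eta)$. Since $b_U+b_{U^c}\ge1$ for balanced $U$, (6) also gives $\Pr[S=\emptyset]=O(\eta)$. Let $R$ be the element of $S$ if $|S|=1$, and $R=1$ otherwise. Now (4) and (6) give (a).

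Split $[L]$ into halves $H_1,H_2$, and choose $Q_1\subseteq H_1$ and $Q_2\subseteq H_2$ of size $\lfloor L/4\rfloor$. Every $U$ satisfies
$$\mathbf 1_U=\mathbf 1_{(U\cap H_1)\cup Q_2}-\mathbf 1_{Q_2}+\mathbf 1_{(U\cap H_2)\cup Q_1}-\mathbf 1_{Q_1},$$
and these four sets are balanced. So $\phi$ is a signed sum of eight indicators of balanced sets. The corresponding sum of forms proves (b). Part (c) follows from (b) with $\phi=\mathbf 1_U$ and from (3) with $f'=1$. ∎

The next lemma shows that $x$ resembles row $R$ on *every* attribute set. This matters because the network decides which attributes come first.

**Lemma 3.** *Let $T$ be a set of $t$ attributes and $w=pt$. Call a row* light *if it has at most $\Lambda w$ ones in $T$. The probability that row $R$ is light and differs from $x$ in more than $\theta w$ positions of $T$ is $O(\sqrt\eta)$.*

**Proof.** Let $s=\lfloor1/(2gp)\rfloor$, so that $\frac14\le sgp\le\frac12$. Draw $sg$ independent uniform positions from $T$, and group them into clauses $o_1,\dots,o_s$. Call a position *extra* if it is $1$ in $x$ and $0$ in row $R$, and *missing* in the opposite case.

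*Extra positions.* Fix the clauses. At least $L/2$ rows satisfy none of them. Split these rows into two balanced sets, and let $U$ be either one. The nonnegative function $y_U\sum_jo_j$ vanishes on all rows, so its expectation is $O(\eta)$ by (3). By Lemma 2(a), the probability that $R\in U$ but $y_U<\frac12$ is $O(\eta)$. Hence
$$\Pr[\text{some clause is true on }x\text{ and none on row }R]=O(\eta).$$
Now average over the clauses. If row $R$ is light and there are at least $\theta w/2$ extra positions, the displayed event has conditional probability at least
$$(1-\Lambda p)^{sg}\big(1-(1-\theta p/2)^{sg}\big)\ge e^{-\Lambda}(1-e^{-\theta/8}).$$
So this case has probability $O(\eta)$.

*Missing positions.* Fix the clauses again. Let $V_j$ be the set of rows on which $o_j$ is the only true clause, and $V=\bigcup_jV_j$. Draw independent uniform signs $\sigma_j$. Put $f=\sum_j\sigma_jo_j$ and $\phi=\sum_j\sigma_j\mathbf 1_{V_j}$. On the rows, $fz_\phi=\mathbf 1_V+o(1)$. Thus (3) and Lemma 2(c) give
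$$E[fz_\phi]=\Pr[R\in V]+O(\sqrt\eta).$$
Averaged over the signs, $Ef^2$ equals $\sum_jEo_j\le s(gp+\varepsilon)\le1$. By the Cauchy–Schwarz inequality and Lemma 2(b), replacing $z_\phi$ by $\phi(R)$ changes the average of the left side by $O(\sqrt\eta)$. The average of $E[f\phi(R)]$ is $\sum_j\Pr[R\in V_j,\ o_j(x)=1]$. Therefore
$$\sum_j\Pr[R\in V_j,\ o_j(x)=0]=O(\sqrt\eta). \tag{7}$$

Average (7) over the clauses. Suppose row $R$ is light, with fewer than $\theta w/2$ extra and at least $\theta w/2$ missing positions. One of the events in (7) occurs if one sampled position is missing and all others are $0$ in both $x$ and row $R$. This has conditional probability at least
$$sg\,(\theta p/2)(1-2\Lambda p)^{sg}\ge(\theta/8)e^{-2\Lambda}.$$
So this case has probability $O(\sqrt\eta)$. ∎

### A.4 Small Tables Cannot Reproduce the Rows

Let $t\le m$ satisfy $w=pt\ge8\ln L/\ln(1/p)$. Let $\mu$ be the Bernoulli$(p)$ product measure on $\{0,1\}^t$. A string $z$ is *regular* if it has between $w/2$ and $\Lambda w$ ones. Write $B(z)$ for the Hamming ball of radius $\theta w$ around $z$.

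**Lemma 4.** *Let $\mathcal G$ be a family of at most $e^{wL}$ subsets of $\{0,1\}^t$, each of $\mu$-measure at most $e^{-7w/\lambda}$. There is a database with the following property. For every network that explains it, every ordered $t$-tuple $T$ of distinct attributes, and every $G\in\mathcal G$, some regular $z\notin G$ has*
$$P^{BN}_T(B(z))\ge\frac{\lambda}{4L}. \tag{8}$$

**Proof.** Consider two properties of an $L\times t$ table:

1. Some set of at most $L/\Lambda$ rows contains at least $wL/4$ ones.
2. Some $G\in\mathcal G$ contains at least $\lambda L$ rows.

For Bernoulli entries, the first has probability at most $2^L(4e/\Lambda)^{wL/4}=2^Le^{-6wL}$. The second has probability at most $e^{wL}2^Le^{-7wL}$. Since $\ell t=wL$, Lemma 1 gives a database that satisfies Lemma 1(a) and in which no tuple has either property.

Fix a network and a tuple $T$. Its columns contain exactly $wL$ ones. Rows with fewer than $w/2$ ones hold at most half of them. At most $L/\Lambda$ rows have more than $\Lambda w$ ones, so these rows hold less than a quarter. Hence at least $L/(4\Lambda)=2\lambda L$ rows are regular.

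Let $U$ be the set of regular rows that violate (8). For small $\eta$, the error terms in Lemma 2(c) and Lemma 3 are at most $\lambda/4$. Lemma 3 gives $\Pr[R\in U]\le\lambda/4+|U|\lambda/(4L)\le\lambda/2$. By Lemma 2(c), $|U|\le\lambda L$. So at least $\lambda L$ regular rows satisfy (8), and they cannot all lie in $G$. ∎

**Lemma 5.** *Let $\bar Q$ be a nonnegative measure on $\{0,1\}^t$ of total mass at most $e^{4w}$. Let $G(\bar Q)$ be the set of regular $z$ with $\bar Q(B(z))\ge\lambda/(4L)$. Then $\mu(G(\bar Q))\le\frac12e^{-7w/\lambda}$.*

**Proof.** If $x\in B(z)$ and $z$ is regular, then $x$ has at most $2\Lambda w$ ones and shares at least $w/4$ of them with $z$. For fixed $x$, such $z$ have $\mu$-measure at most $4^{\Lambda w}p^{w/4}$. By Markov's inequality and $L\le p^{-w/8}$,
$$\mu(G(\bar Q))\le\frac{4L}{\lambda}\,e^{4w}4^{\Lambda w}p^{w/4}\le\frac4\lambda\big(e^44^\Lambda p^{1/8}\big)^w.$$
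This is at most $\frac12e^{-7w/\lambda}$ when $p$ is below an absolute constant. ∎

**Proof of the lower bound in (2).** Take $w=\lceil8\ln L/\ln(1/p)\rceil$ and $t=w/p$. For each network on $t$ ordered nodes with in-degree at most $\kappa t$, we define a set $G$ in two steps.

First, set to zero every table entry whose parent values contain more than $2\theta w$ ones. Round all other entries up to multiples of $p$. Let $\bar Q$ be the product of the modified tables. Summing out the nodes in reverse order shows that its mass is at most $(1+2p)^t\le e^{2w}$.

Second, call $z$ *crowded* if it has more than $\theta w$ ones in some parent set. The crowded strings have $\mu$-measure at most
$$t(e\kappa/\theta)^{\theta w}=te^{-8w/\lambda}\le\tfrac12e^{-7w/\lambda}.$$
Let $G$ consist of $G(\bar Q)$ and the crowded strings. By Lemma 5, $\mu(G)\le e^{-7w/\lambda}$.

Each node keeps at most $(et/(2\theta w))^{2\theta w}\le p^{-w/40}\le L^{1/4}$ parent configurations. The number of sets $G$ is therefore at most
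$$2^{t^2}(1/p+1)^{2tL^{1/4}}\le e^{wL},$$
because $t$ is logarithmic in $L$. Take the database that Lemma 4 provides for this family.

Suppose a network of in-degree at most $\kappa t$ explains it. Let $T$ be the first $t$ attributes in a topological order. They form a network of their own, with distribution $P^{BN}_T$. Let $\bar Q$ and $G$ belong to this network, and let $z\notin G$ be a regular string that satisfies (8). Since $z$ is not crowded, every $x\in B(z)$ has at most $2\theta w$ ones in each parent set. Hence $\bar Q(x)\ge P^{BN}_T(x)$ on $B(z)$. Then $z\in G(\bar Q)$, a contradiction.

The in-degree, and hence the treewidth, therefore exceeds $\kappa t\ge8\kappa\ln L/(p\ln(1/p))$. Finally, $L\ge\ln m$ and $1/p=\Theta(k/\sqrt\varepsilon)$, which gives (2). ∎

## B. PROOF OF THEOREM 2

Constants in this section may depend on $k$ and $\varepsilon$.

**Upper bound.** By Section A.1, it suffices to represent the uniform distribution on $n=\Theta(\log m)$ suitable records. If $h<n^4$, the minimum in the theorem is $\log\log m$ and Theorem 1 applies.

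Otherwise, use a chain of $n$ hidden nodes for the bits $\mathbf 1[J\le i]$, where $J$ is uniform in $[n]$. Each bit $\mathbf 1[J=i]$ is a function of at most two of them. Split $[n]$ into blocks of size $\lfloor\frac12\log_2h\rfloor$, the last possibly smaller. For each nonempty subset $U$ of a block, add a hidden node $\mathbf 1[J\in U]$. If $|U|>1$, it is the disjunction of two nodes for smaller subsets. This uses at most $n+n\sqrt h\le h$ hidden nodes. Each attribute is a disjunction of at most one node per block, so the in-degree is $O(\log m/\log h)$.

**Lower bound.** It suffices to treat $k=2$ and $\varepsilon=\varepsilon_0$, so that $p$ is an absolute constant. Take $t=\max\{h,L\}$ and $d=\lfloor c'\min\{\ln L,\ L/\ln t\}\rfloor$ for a small constant $c'$.

Consider the networks of in-degree at most $d$ on $2t$ ordered nodes, of which $t$ are observed. Round all table entries up to multiples of $p$, multiply the tables, and sum out the hidden nodes. The result $\bar Q$ has mass at most $(1+2p)^{2t}\le e^{4w}$. The logarithm of the number of possible $\bar Q$ is at most
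$$2t\big(1+d\ln(2t)+2^{d+1}\ln(1/p+1)\big)\le ptL=wL.$$
By Lemma 5, we may apply Lemma 4 to the sets $G(\bar Q)$.

Suppose a network with in-degree at most $d$ and at most $h$ hidden nodes explains the resulting database. Cut a topological order after the $t$-th attribute, and pad with isolated hidden nodes to obtain $2t$ nodes. The corresponding $\bar Q$ dominates the distribution of these $t$ attributes. So every regular string that satisfies (8) lies in $G(\bar Q)$, contradicting Lemma 4. ∎

## C. PROOF OF THEOREM 3

### C.1 Logarithmic In-Degree Suffices

Start with $W=\emptyset$. While some attribute $A$ has conditional entropy $H(A\mid W)>\varepsilon/(2k)$ nats in $D$, add it to $W$. Since $H(W)\le\ln N$, we end with $|W|\le(2k/\varepsilon)\ln N$. Fit the network that is complete on $W$ and gives every other attribute the parents $W$.

The best prediction of an attribute from $W$ errs with probability at most $\varepsilon/(2k)$, because $1-\max_a\pi(a)\le H(\pi)$ for every distribution $\pi$. This holds in both the data and the network, and they give $W$ the same distribution. On any $k$ attributes, both are therefore within total variation distance $\varepsilon/2$ of the distribution of the predictions. ∎

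### C.2 A Code with No Sparse Triangular Form

A *check* is a set of variables, and sums of checks are taken modulo 2. A variable is *shared* by a set $S$ of checks if it lies in at least two of them.

**Lemma 6.** *Let $C$ be a large enough integer, $\sigma=C^{-3}$ and $\tau=\sigma/40$. There is $0<\gamma\le\tau$ such that, for all large multiples $M$ of $4C^3$, there are $M$ checks on $CM$ variables with the following properties. At least $(1-\tau)M$ of them are designated* good, *and each good check has at most $6C$ variables. Moreover:*

*(i) Any $\sigma M$ checks account for all occurrences of fewer than $\frac34\sigma M$ variables.*

*(ii) The sum of any set $S$ of good checks contains at least $|S|$ variables.*

*(iii) A nonempty set $S$ of at most $\gamma M$ good checks shares at most $(1+2\tau)|S|-1$ variables.*

**Proof.** Put each variable into three distinct random checks. Let $j\in\{2,3\}$, $s=\alpha M$ and $\beta>0$. Count the sets of $s$ checks for which at least $\beta s$ variables lie in $j$ or more of them. The expected count is at most
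$$\Big[\frac e\alpha\Big(\frac{3eC\alpha^{j-1}}\beta\Big)^\beta\Big]^s. \tag{9}$$

With $j=3$, $\beta=\frac34$ and $\alpha=\sigma$, the bracket is $O(C^{-3/4})$. So (i) holds with probability $1-o(1)$.

With $j=2$ and $\beta=2$, the bracket is $O(C^2\alpha)$. Summing over $s$, with probability $1-o(1)$ every nonempty set of $s\le\sigma M$ checks shares fewer than $2s$ variables. With $j=2$ and $\beta=1+\tau$, the bracket is $O(C^2\alpha^\tau)$. So for small $\gamma$, with probability $1-o(1)$ every nonempty set of $s\le\gamma M$ checks shares fewer than $(1+\tau)s$ variables.

For $s\ge\sigma M$, each variable lies in the sum of $s$ given checks independently, with probability $3\alpha(1-\alpha)^2+\alpha^3-o(1)\ge\alpha/2$. The sum has fewer than $s$ variables with probability at most $e^{-Cs/16}$, and there are at most $(eC^3)^s$ such sets. So with probability $1-o(1)$, (ii) holds for these sizes.

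Call a check good unless it has fewer than $7$ or more than $6C$ variables, or belongs to a set of $s\le1/\tau$ checks that shares at least $s$ variables. By the Chernoff bound, and by (9) with $j=2$ and $\beta=1$, the expected number of other checks is at most $e^{-\Omega(C)}M+o(M)$. So there are at most $\tau M$ of them with probability at least $\frac12$.

The sum of $s\le\sigma M$ good checks has at least $7s-3\cdot2s=s$ variables, which completes (ii). Property (iii) holds by the definition of good checks if $s\le1/\tau$, and because $\tau s>1$ otherwise. ∎

### C.3 Fitted Networks Need Linear In-Degree on This Code

Put $n=CM$ and $k_0=6C$. The *code* is the set of strings with even parity on all good checks. The database contains every string in $\{0,1\}^n$ once, and $2^n\lceil1/\varepsilon_1\rceil$ further records spread evenly over the code. Any remaining attributes are constantly zero. They are also zero under every fitted network, so we ignore them. The largest $M$ that $m$ and $N$ allow is $\Theta(\min\{m,\log N\})$.

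Suppose a fitted network whose families have at most $\gamma M$ nodes $(k_0,\varepsilon_1)$-explains this database. Call a node $v$ *bound* if the sum of some set $S_v$ of good checks contains $v$ and lies within its family. By (ii), $|S_v|\le\gamma M$. Call the other nodes *free*, and let $F$ be their number.

**There are few free nodes.** If $v$ is free, the projection of the code to its family is invariant under flipping $v$. So its fitted table is a fair coin, and the network has entropy at least $F$ bits.

Under the network, each good check has odd parity with probability at most $(1+2^{k_0})\varepsilon_1$. Choose $\varepsilon_1$ so that this parity has entropy at most $\tau$ bits. The good checks are linearly independent by (ii). Completing them to a basis and using subadditivity of entropy gives
$$F\le n-(1-\tau)M+\tau M=n-M+2\tau M. \tag{10}$$

**There are many free nodes.** Go through the nodes in topological order. Let $U_i$ be the union of the sets $S_v$ over the bound nodes among the first $i$. Let $V_i$ consist of the first $i$ nodes and all variables of the checks in $U_i$. We claim that
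$$|V_i|\le F+(1+2\tau)|U_i|. \tag{11}$$

A free node adds at most one variable. For a bound node $v$ at position $i$, put $S'=S_v\setminus U_{i-1}$. If $S'$ is empty, nothing is added. Otherwise, consider an added variable $u\ne v$. It is not a parent of $v$, so it lies in an even number of checks of $S_v$. It lies in some check of $S'$ and in none of $U_{i-1}$, so it is shared by $S'$. By (iii), at most $(1+2\tau)|S'|$ variables are added, counting $v$. This proves (11).

The sums of the sets $S_v$ have different last variables and are thus linearly independent. By (10), $|U_n|\ge n-F\ge(1-\sigma)M$. Let $i$ be the first index with $|U_i|\ge(1-\sigma)M$. Since each step adds at most $\gamma M$ checks, $|U_i|\le(1-\sigma+\tau)M$. Now (10) and (11) give
$$|V_i|\le n-\sigma M+5\tau M=n-\tfrac78\sigma M.$$
But all occurrences of a variable outside $V_i$ are in the at most $\sigma M$ checks outside $U_i$. By (i), $|V_i|>n-\frac34\sigma M$, a contradiction. ∎

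## D. PROOF OF PROPOSITION 1

Let $D$ consist of the $m$ unit vectors, and let a network of in-degree $d$ explain it with $k=m$ and $\varepsilon=1/1000$. Split a topological order into a first half $X$ and a second half $Y$. Let $u_v$ be the probability that $v$ is zero when all its parents are zero. The all-zero record has probability at most $\varepsilon$, while $X$ is all zero with probability at least $\frac12-\varepsilon$. Hence $\prod_{v\in Y}u_v\le1/400$. Choose weights $0\le a_v\le-\ln u_v$ on $Y$ with sum $\ln400$.

Call $v\in Y$ *alerted* if it has a nonzero parent in $X$. This has probability at most $d/m+\varepsilon$. By Markov's inequality, the alerted nodes carry more than half of the weight with probability at most $2(d/m+\varepsilon)$. For all other values of $X$, the conditional probability that $Y$ is all zero is at most $400^{-1/2}=1/20$. Therefore
$$\tfrac12-\varepsilon\le\Pr[Y\text{ is all zero}]\le2(d/m+\varepsilon)+\tfrac1{20},$$
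which gives $d\ge m/5$. ∎
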